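\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ravg}{r_{\mathrm{average}}}

\title{On Scheduling Mechanisms and Harmonic Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling tasks on $n$ selfish machines without payments is a basic problem
in mechanism design. The truthful mechanism K of \citet{K14} has the best
possible worst-case ratio for social cost, namely $\frac{n+1}{2}$.
\citet{GZ22} proved that its average-case ratio tends to an explicit constant
as $n\to\infty$, when the number of tasks is fixed and the costs of each task
are i.i.d.\ and bounded away from zero. We give a simpler proof of their
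theorem. We first show that, on every positive single-task input, the social
cost of K lies between the harmonic mean of the costs and their harmonic mean
with the smallest cost counted twice. The limit then follows from the law of
large numbers and one application of Markov's inequality. The argument uses no
conditioning and no earlier result on the performance of K. It also proves the
other two theorems of Gao and Zhang: K never costs more than the inversely
proportional mechanism P, and, under the same distributional assumptions, P
has the same limiting ratio.
\end{abstract}

\section{Introduction}

Algorithmic Mechanism Design \citep{NR99} studies optimization problems whose
data are held by agents with interests of their own. A mechanism is
\emph{truthful} if no agent can gain by misreporting. This requirement usually
costs some efficiency, and the \emph{approximation ratio} records the loss on
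the least favorable input. The \emph{average-case approximation ratio}
\citep{DGZ17} records the expected loss on a random input.

The two measures are far apart for scheduling unrelated machines without
payments. With $n$ machines that are bound by their reports, the optimal
truthful mechanism K has worst-case ratio $\frac{n+1}{2}$, and the inversely
proportional mechanism P has worst-case ratio $n$ \citep{K14}. Now fix the
number $m$ of tasks, and draw the costs of task $j$ independently from a
distribution $F^j$ whose support has minimum $t^j_{\min}>0$. The main theorem
of \citet[Theorem~2]{GZ22} states that, as $n\to\infty$, the average-case
ratio of K converges to
\begin{equation}\label{eq:L}
L:=\frac{\sum_{j\in[m]}\bigl(\E_{t\sim F^j}[1/t]\bigr)^{-1}}
        {\sum_{j\in[m]}t^j_{\min}} .
\end{equation}
The terms of the numerator are the harmonic means of the distributions. This
paper shows that harmonic means already govern the cost of K on each
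individual input, and deduces the theorem from that fact.

\subsection{Our contribution}

The proof has two parts.
\begin{itemize}
\item \emph{A pointwise inequality} (Lemma~\ref{lem:hm}). For one task and any
positive costs $t_1,\dots,t_n$, the social costs of the two mechanisms satisfy
\[
\frac{n+1}{\sum_i 1/t_i+1/\min_i t_i}\;\le\; SC_K(\mathbf t)\;\le\;
\frac{n}{\sum_i 1/t_i}=SC_P(\mathbf t).
\]
\item \emph{A passage to the limit} (Theorem~\ref{thm:K}). In the i.i.d.\
model above, the law of large numbers gives both bounds the same limit.
Markov's inequality then justifies taking expectations.
\end{itemize}
The distributions may have atoms and arbitrarily heavy tails. Since the upper
bound is the cost of P, the same proof gives the limit for P
(Theorem~\ref{thm:P}). As a by-product, for a single task we show that $L$
bounds the average-case ratio of K for every $n$ (Theorem~\ref{thm:finite}).

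\subsection{Related work}

\citet{K14} introduces the model and both mechanisms. \citet{GKK16} study the
makespan in this model, for truthful and for non-truthful rules. \citet{Z18}
gives the first constant bound on the average-case ratio of K, for one task
with i.i.d.\ costs bounded away from zero.

The closest work is \citet{GZ22}, which contains the only earlier proof of the
limit \eqref{eq:L} that we know of; we refer to the arXiv version throughout.
That proof conditions on the smallest cost $s$ of each task, and introduces
the conditional law of the other costs together with a mean that depends
on~$s$. It evaluates the conditional expected cost of K and bounds it on both
sides (their Lemma~2). It then removes the conditioning in two separate
arguments (their Lemmas~3 and~4). Each confines $s$ to a window of width
$\delta$ and lets first $n\to\infty$ and then $\delta\to0$, and the upper
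estimate invokes the worst-case theorem of Koutsoupias. The inequality
$SC_K\le SC_P$ comes from a further argument about where the two allocation
vectors cross (their Lemma~1), and the limit for P takes three more lemmas.
Here one deterministic lemma and one limit argument give all three results.
The conditional laws, the double limits and the worst-case theorem are not
needed.

Several ingredients come from these papers. The single-integral formula
\eqref{eq:p} is from \citet{GZ22}, and the upper inequality in
Lemma~\ref{lem:hm} is their Theorem~1; both are proved below. \citet{Z18}
already bounds the products defining K by a power of a linear function, using
the median cost, at the loss of a constant factor. Both papers dispose of rare
inputs by multiplying their probability by an $O(n)$ bound on the ratio, and
so do we. Our estimate of that probability is the standard exponential-moment
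bound of \citet{C52}. What we add is the two-sided estimate by harmonic means,
and its use in place of the conditional analysis.

\section{Preliminaries}

There are $n$ machines and $m$ tasks, and machine $i$ needs time $t_i^j>0$ for
task $j$. A machine that receives a task works for the larger of its true and
reported times. Both mechanisms below are truthful in expectation \citep{K14},
so they are evaluated on the true costs. Both treat each task separately, and
we describe them for one task with costs $\mathbf t=(t_1,\dots,t_n)$.

\medskip\noindent
\textbf{Mechanism K}: Label the machines so that $t_1$ is smallest. Machine
$k$ receives the task with probability $p_k^K$, where
\[
p_1^K=\frac1{t_1}\int_0^{t_1}\prod_{i\ne1}\Bigl(1-\frac{x}{t_i}\Bigr)dx,
\qquad
p_k^K=\frac1{t_1t_k}\int_0^{t_1}\!\!\int_0^y
\prod_{i\ne1,k}\Bigl(1-\frac{x}{t_i}\Bigr)dx\,dy\quad(k\ne1).
\]

\noindent
\textbf{Mechanism P}: Machine $k$ receives the task with probability
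$p_k^P=t_k^{-1}/\sum_i t_i^{-1}$.

\medskip
The social cost of a mechanism $M$ on this task is
$SC_M(\mathbf t)=\sum_k p_k^Mt_k$, and the optimal cost is $\min_i t_i$. For
$m$ tasks with random cost vectors $\mathbf t^j=(t_1^j,\dots,t_n^j)$, the
average-case approximation ratio is
\[
\ravg(M)=\E\left[\frac{\sum_{j\in[m]}SC_M(\mathbf t^j)}
                      {\sum_{j\in[m]}\min_{i\in[n]}t_i^j}\right].
\]

\section{Pointwise Comparison}

In this section, we place the cost of mechanism K between two harmonic means.
Fix one task, and write
\[
\tau=\min_i t_i,\qquad S=\sum_i\frac1{t_i},\qquad
Q(x)=\prod_i\Bigl(1-\frac{x}{t_i}\Bigr),\qquad
Q_k(x)=\prod_{i\ne k}\Bigl(1-\frac{x}{t_i}\Bigr).
\]
First, exchanging the order of integration gives
$\frac1\tau\int_0^\tau\!\int_0^y f(x)\,dx\,dy=\int_0^\tau(1-\frac x\tau)f(x)\,dx$
for every polynomial $f$. The definition of K therefore reads
\begin{equation}\label{eq:p}
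p_k^K\,t_k=\int_0^\tau Q_k(x)\,dx\qquad\text{for all }k\in[n].
\end{equation}
Next, we sum over $k$ and estimate the resulting integral.

\begin{lemma}\label{lem:hm}
For every input $\mathbf t\in(0,\infty)^n$,
\[
\frac{n+1}{S+1/\tau}\;\le\;SC_K(\mathbf t)\;\le\;\frac nS\;=\;SC_P(\mathbf t).
\]
\end{lemma}

\begin{proof}
We have $Q_k=Q+xQ_k/t_k$ and $Q'=-\sum_kQ_k/t_k$, so
$\sum_kQ_k=nQ-xQ'=(n+1)Q-(xQ)'$. Since $xQ(x)$ vanishes at $0$ and at $\tau$,
summing \eqref{eq:p} gives
\begin{equation}\label{eq:id}
SC_K(\mathbf t)=(n+1)\int_0^\tau Q(x)\,dx .
\end{equation}
For $0\le x\le\tau$,
\[
\Bigl(1-\frac x\tau\Bigr)^{\tau S}\;\le\;Q(x)\;\le\;\Bigl(1-\frac{xS}{n}\Bigr)^{n}.
\]
The left inequality is the product over $i$ of Bernoulli's inequalities
$(1-x/\tau)^{\tau/t_i}\le1-x/t_i$, which hold because $0<\tau/t_i\le1$. The
right one is the AM--GM inequality.

The integral of the left side over $[0,\tau]$ is $1/(S+1/\tau)$. As
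$\tau\le n/S$, the integral of the right side over $[0,\tau]$ is at most its
integral over $[0,n/S]$, which is $\frac{n}{(n+1)S}$. Both bounds now follow
from \eqref{eq:id}. Finally, $p_k^Pt_k=1/S$ for each $k$, so
$SC_P(\mathbf t)=n/S$.
\end{proof}

\section{Average-case Approximation Ratio}

In this section, we deduce the theorem of Gao and Zhang. The number $m$ of
tasks is fixed. For each task $j$, let $t_1^j,t_2^j,\dots$ be i.i.d.\ with
distribution $F^j$; the instance with $n$ machines uses the first $n$ terms.
Let $t^j_{\min}$ be the minimum of the support of $F^j$.

\begin{theorem}[\citealp{GZ22}]\label{thm:K}
For any distributions $F^1,\dots,F^m$ with all $t^j_{\min}>0$,
\[
\lim_{n\to\infty}\ravg(K)=L=
\frac{\sum_{j\in[m]}\bigl(\E_{t\sim F^j}[1/t]\bigr)^{-1}}
     {\sum_{j\in[m]}t^j_{\min}} .
\]
\end{theorem}

\begin{proof}
Write $\tau_j=\min_{i\le n}t_i^j$ and $S_j=\sum_{i\le n}1/t_i^j$. Let
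$R_n=\sum_jSC_K(\mathbf t^j)/\sum_j\tau_j$, so that $\ravg(K)=\E[R_n]$.

First, we find the limit of $R_n$. Almost surely, $\tau_j$ decreases to the
minimum $t^j_{\min}>0$ of the support, and
$S_j/n\to\mu_j:=\E_{t\sim F^j}[1/t]\in(0,\infty)$ by the strong law of large
numbers. Both bounds in Lemma~\ref{lem:hm} thus tend to $1/\mu_j$. Hence
$R_n\to L$ almost surely.

Second, we take expectations. Since $\E_{t\sim F^j}[e^{-1/t}]<1$ for each $j$,
we can fix $c>0$ such that $q:=e^c\max_j\E_{t\sim F^j}[e^{-1/t}]<1$. By
Markov's inequality and independence,
\[
\Pr(S_j\le cn)\le e^{cn}\,\E[e^{-S_j}]\le q^n .
\]
Fix a constant $C$ larger than both $L$ and $m/(c\sum_jt^j_{\min})$.
Lemma~\ref{lem:hm} gives $SC_K(\mathbf t^j)\le n/S_j\le n\tau_j$. Thus
$R_n\le n$ always, and $R_n\le C$ unless $S_j\le cn$ for some $j$. Therefore
\[
0\le\E[R_n]-\E[\min(R_n,C)]\le n\,m\,q^n\longrightarrow0,
\]
and $\E[\min(R_n,C)]\to L$ by bounded convergence.
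\end{proof}

This completes the proof of the main theorem. The rest of the section records
what else the argument gives.

\subsection{Interpreting the Ratio When a Minimum Is Zero}

Suppose that costs are still positive, but that $t^j_{\min}=0$ for some $j$.
Then $SC_K(\mathbf t^j)\to1/\mu_j$ almost surely as before, with
$1/\infty=0$. Indeed, if $\mu_j=\infty$, then $S_j/n\to\infty$ and the upper
bound of Lemma~\ref{lem:hm} tends to $0$. If $\mu_j<\infty$, then the
convergence of $S_j/n$ forces $1/(nt_n^j)\to0$. Hence
$1/\tau_j=\max_{i\le n}1/t_i^j=o(n)$, and both bounds tend to $1/\mu_j$.

The remainder of the proof needs only $\sum_jt^j_{\min}>0$, so
Theorem~\ref{thm:K} holds under this weaker assumption. If the denominator of
\eqref{eq:L} is zero and its numerator is positive, then $R_n\to\infty$ almost
surely, and $\ravg(K)\to\infty$ by Fatou's lemma. So the formula is valid
whenever it does not read $0/0$.

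\subsection{A Bound for Any Number of Machines}

For one task, identity \eqref{eq:id} shows that the limit is also an upper
bound for finite $n$. We factor an expectation under the integral sign, as in
\citet[Lemma~2]{GZ22}, but without conditioning.

\begin{theorem}\label{thm:finite}
For a single task with i.i.d.\ costs from a distribution $F$ with
$t_{\min}>0$, and for every $n\ge1$,
\[
\ravg(K)\le\bigl(\E_{t\sim F}[t_{\min}/t]\bigr)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $\theta=\E_{t\sim F}[t_{\min}/t]\in(0,1]$. Substitute $x=\tau u$ in
\eqref{eq:id}, and note that $0\le1-u\tau/t_i\le1-ut_{\min}/t_i$ for
$u\in[0,1]$. By independence,
\[
\E\Bigl[\frac{SC_K(\mathbf t)}{\tau}\Bigr]
\le(n+1)\int_0^1\E\Bigl[\prod_i\Bigl(1-\frac{ut_{\min}}{t_i}\Bigr)\Bigr]du
=(n+1)\int_0^1(1-\theta u)^n\,du\le\frac1\theta .\qedhere
\]
\end{proof}

\subsection{The Limit for Mechanism P}

Mechanism P needs no separate analysis.

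\begin{theorem}[\citealp{GZ22}]\label{thm:P}
Under the assumptions of Theorem~\ref{thm:K},
$\lim_{n\to\infty}\ravg(P)=L$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:K} uses only that the cost of task $j$ lies
between $(n+1)/(S_j+1/\tau_j)$ and $n/S_j$. By Lemma~\ref{lem:hm}, this is
also true of P.
\end{proof}

\section{Conclusion and Future Work}

On every positive single-task input, the cost of mechanism K lies between the
harmonic means of two lists that differ by one repeated entry. For i.i.d.\
costs bounded away from zero, that entry becomes negligible as the number of
machines grows. This explains both the form of the constant found by Gao and
Zhang and the fact that K and P share it.

\citet{GZ22} ask what happens when costs are not identically distributed, or
are correlated. Lemma~\ref{lem:hm} is deterministic and so remains available
in those models, where the task is to control the minimum cost and the sum of
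the reciprocal costs. Their questions on average-case lower bounds for all
truthful mechanisms and on the makespan are not addressed here.

\begin{thebibliography}{9}

\bibitem[Chernoff(1952)]{C52}
Herman Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Deng et~al.(2017)]{DGZ17}
Xiaotie Deng, Yansong Gao, and Jie Zhang.
Smoothed and average-case approximation ratios of mechanisms: Beyond the
worst-case analysis.
In \emph{MFCS}, pages 16:1--16:15, 2017.

\bibitem[Gao and Zhang(2022)]{GZ22}
Yansong Gao and Jie Zhang.
On scheduling mechanisms beyond the worst case.
arXiv:2204.07223, 2022.

\bibitem[Giannakopoulos et~al.(2016)]{GKK16}
Yiannis Giannakopoulos, Elias Koutsoupias, and Maria Kyropoulou.
The anarchy of scheduling without money.
In \emph{SAGT}, 2016. Full version: arXiv:1607.03688.

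\bibitem[Koutsoupias(2014)]{K14}
Elias Koutsoupias.
Scheduling without payments.
\emph{Theory of Computing Systems}, 54(3):375--387, 2014.

\bibitem[Nisan and Ronen(1999)]{NR99}
Noam Nisan and Amir Ronen.
Algorithmic mechanism design (extended abstract).
In \emph{STOC}, pages 129--140, 1999.

\bibitem[Zhang(2018)]{Z18}
Jie Zhang.
Average-case approximation ratio of scheduling without payments.
In \emph{AAAI}, pages 1298--1305, 2018.

\end{thebibliography}

\end{document}
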